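# Error Bounds for One Solomonoff Predictor Predicting Another

Claude

*Autonomous unpublished manuscript*

## Abstract

The universal semimeasure depends on the reference machine only up to a constant factor. Solomonoff prediction uses its normalization, which is a true probability measure and can therefore also serve as the environment. We ask how well the predictor of one universal machine predicts a binary sequence sampled from the predictor of another. The two need not merge. For every universal machine there is a second one such that, with a prescribed probability below one, the two predictions do not converge to each other. Nevertheless, for every pair of machines the relative entropy of the first $n$ bits is at most $(1+o(1))\sqrt{2n\ln\ln n}$. The expected number of excess errors is $O(\sqrt{n\ln\ln n}\,\ln n)$, for both probabilistic and deterministic prediction. For the relative entropy and the deterministic excess errors, the exponent $1/2$ cannot be lowered: for each $\gamma>0$, some pair of machines eventually exceeds $n^{1/2-\gamma}$.

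## 1 Introduction

Solomonoff's theory of induction [12, 13] starts from the probability $M_U$ that a universal machine $U$, fed with coin flips, prints a given string. Since the machine may stop printing, $M_U$ is normalized to a probability measure $\xi_U$. Hutter [3] bounded the errors of $\xi_U$ in an environment $\mu$ in terms of the relative entropy $H_n$ between $\mu$ and $\xi_U$. For computable $\mu$, $H_n$ is bounded, and the deterministic variant of $\xi_U$ is optimal up to square root corrections.

The relations of [3] hold for every probability measure $\mu$. In particular they hold for $\mu=\xi_V$, where $V$ is a second universal machine. What happens in this case? The question is whether a Solomonoff predictor can expect its rivals to come to agree with it.

One might expect bounded $H_n$, since $M_U$ and $M_V$ differ by at most a constant factor. Neth [9, Section 3] argues from this fact and the Blackwell–Dubins theorem [1] that any two normalized Solomonoff priors merge almost surely. But the constant factor need not survive normalization, and we show that merging can fail. We also show that the failure is limited. The worst-case growth exponent of $H_n$ is exactly $1/2$, and optimality up to square root corrections persists, apart from logarithmic factors.

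Earlier negative results concern individual sequences. Hutter and Muchnik [4] and Lattimore and Hutter [6] found Martin-Löf random sequences on which universal mixtures fail to converge. Sterkenburg [14, Theorem 3.2] found sequences on which two universal predictors do not approach each other. Such results are compatible with almost sure merging. It is also known that normalization changes $M_U$ by unbounded factors (Solovay, see [8, Section 4.5.3]) and that it affects which patterns are learned [7]. I know of no earlier bound on the divergence between two normalized priors.

Section 2 fixes the notation. Section 3 gives the upper bounds, which hold for all pairs of machines. Section 4 constructs pairs that disagree. Appendices A to D prove the four lemmas on which the two theorems rest.

## 2 Preliminaries

Strings are binary, $\epsilon$ is the empty string, $x_{1:n}=x_1\dots x_n$ and $x_{<k}=x_{1:k-1}$. A *semimeasure* is a function $N\ge0$ on strings with
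$$N(y)\ge N^+(y):=N(y0)+N(y1).$$
Its *mass* is $N(\epsilon)$. For a prefix-free set $Z$ we write $N(Z)=\sum_{z\in Z}N(z)$. A semimeasure is *enumerable* if it is the increasing limit of a computable sequence of rational semimeasures $N_s$. Equivalently, it is approximable from below. Its *normalization* is the measure with conditional probabilities $N(ya)/N^+(y)$, $a\in\{0,1\}$.

A monotone machine $U$ is *universal* if it simulates every monotone machine after reading a suitable prefix [15]. The probability $M_U(y)$ that its output begins with $y$ is a positive enumerable semimeasure of mass 1. Its normalization $\xi_U$ satisfies $\xi_U(z|y)\ge M_U(yz)/M_U(y)$.

We use Levin's theorem [16, 8]: every enumerable semimeasure of mass at most 1 is, on nonempty strings, the output distribution of a monotone machine. It has two consequences.

**(F1)** Let $N_1,N_2,\dots$ be uniformly enumerable semimeasures of mass at most 1, and let $q_i\ge0$ be computable with finite sum. Then $M_U\ge c\,q_iN_i$ for all $i$, with $c>0$ independent of $i$. In particular $M_U/M_V$ is bounded away from $0$ and $\infty$.

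**(F2)** Let $B$ be an enumerable semimeasure of mass at most $1/2$, and let $\theta=2^{-j}$ with $j\ge1$. Then some universal $V$ has $M_V=B+\theta M_U$ on nonempty strings. Indeed, $V$ reads $j$ bits, simulates $U$ if they are all zero, and otherwise generates $B/(1-\theta)$.

Let $\mu$ be the environment, $\mathbf E$ its expectation, and $\xi$ the predictor. As in [3], put $d_k=|\xi(1|x_{<k})-\mu(1|x_{<k})|$ and
$$H_n=\mathbf E\ln\frac{\mu(x_{1:n})}{\xi(x_{1:n})},\qquad \Delta_n^{(i)}=\mathbf E\sum_{k\le n}d_k^{\,i},\qquad E_{n\rho}=\mathbf E\sum_{k\le n}\bigl(1-\rho(x_k|x_{<k})\bigr).$$
Thus $E_{n\rho}$ is the expected number of errors of a system that draws its guess from $\rho$. The deterministic system $\Theta_\rho$ always guesses the bit that $\rho$ considers more likely. From [3] we have
$$\Delta_n^{(2)}\le\tfrac12H_n,\qquad |E_{n\xi}-E_{n\mu}|\le\Delta_n^{(1)},\qquad E_{n\Theta_\mu}\le E_{n\rho}\ \text{ for every }\rho. \tag{1}$$
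A step at which $\Theta_\xi$ and $\Theta_\mu$ differ contributes $|2\mu(1|x_{<k})-1|\le2d_k$ to the excess errors of $\Theta_\xi$. Other steps contribute nothing. Hence
$$0\le E_{n\Theta_\xi}-E_{n\Theta_\mu}\le2\Delta_n^{(1)}. \tag{2}$$

## 3 Upper Bounds

**Theorem 1.** *Let $U$ and $V$ be any universal machines. Let the sequence be drawn from $\mu=\xi_V$ and predicted with $\xi=\xi_U$. Then, with constants depending on $U$ and $V$,*

*i)* $\displaystyle\ \mathbf E\ln\frac{\xi_V(x_{1:n})}{M_V(x_{1:n})}\le(1+o(1))\sqrt{2n\ln\ln n}$,

*ii)* $\ 2\Delta_n^{(2)}\le H_n\le(1+o(1))\sqrt{2n\ln\ln n}$,

*iii)* $\ \Delta_n^{(1)}=O(\sqrt{n\ln\ln n}\,\ln n)$.

**Corollary 1.** *Under the same assumptions,*

*iv)* $\ |E_{n\xi}-E_{n\mu}|=O(\sqrt{n\ln\ln n}\,\ln n)$,

*v)* $\ E_{n\Theta_\xi}\le E_{n\rho}+O(\sqrt{n\ln\ln n}\,\ln n)$, *uniformly over all prediction schemes $\rho$.*

The corollary follows from (iii), (1) and (2).

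Relation (i) is the central one. It concerns a single machine, and bounds the factor by which normalization inflates the probability of the machine's own samples. Relation (iii) needs a further argument. Inserting (ii) and $E_{n\mu}\le n$ into the error bounds of [3] would only give the exponent $3/4$.

The idea is that an enumerable semimeasure can bet on a loss of mass. Think of $M=M_V$ as a flow of particles, some of which stop. We move a little weight to those particles that leave a string first. If all particles eventually leave, the cost is of second order in the size of the bet. If some stay behind, there is a gain of first order. Universality of $M$ limits the total gain.

To state this precisely, put
$$\eta_\ell(y)=1-\sum_{|z|=\ell}\frac{M(yz)}{M(y)},\qquad \psi(\lambda)=-\ln(1-\lambda)-\lambda.$$
Let $g_1=-\ln(1-\eta_1)$, and let $g_\ell=\eta_\ell^2/2$ for $\ell>1$. Note that also $g_1\ge\eta_1^2/2$.

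**Lemma 1.** *For rational $0<\lambda<1$ and integer $\ell\ge1$ there is a semimeasure $N$ of mass 1, enumerable uniformly in $\lambda$ and $\ell$, such that for all $k$*
$$\lambda\,\mathbf E\sum_{i<k}g_\ell(x_{1:i\ell})\ \le\ \mathbf E\ln\frac{N(x_{1:k\ell})}{M(x_{1:k\ell})}+k\,\psi(\lambda).$$

The second lemma says that the two predictors differ little until mass is lost.

**Lemma 2.** *Let $d(u)=|\xi_U(1|u)-\xi_V(1|u)|$. There is a constant $C$ such that $\sum_zM(yz)\,d(yz)^2\le C\,M(y)$ for every $y$, where $z$ ranges over all strings.*

The lemmas are proved in Appendices A and B.

*Proof of Theorem 1.* Write $L=\ln\ln n$. The left side of (i) equals $\mathbf E\sum_{i<n}g_1(x_{1:i})$. Apply Lemma 1 with $\ell=1$ and $\lambda=r2^{-j}$. In (F1), give the resulting semimeasure the weight
$$q=\frac1{r^2\,j\,\ln^2(j+1)}.$$
We can choose integers $r=\Theta(L)$ and $j=O(\ln n)$ with $\lambda=(1+o(1))\sqrt{2L/n}$. Then $\ln(N/M)\le(1+o(1))L$ and $n\psi(\lambda)=(1+o(1))L$. Dividing by $\lambda$ gives (i). Since $\xi_U\ge M_U\ge cM_V$, (ii) follows from (i) and (1).

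For (iii) we may assume that $n$ is a large power of 2. Let $\ell\le n$ also be a power of 2, and put $k=n/\ell$. We claim that
$$Q_\ell:=\mathbf E\sum_{i<k}\eta_\ell(x_{1:i\ell})^2=O(\sqrt{kL}). \tag{3}$$
If $k\le4L$, this follows from $Q_\ell\le k$. Otherwise apply Lemma 1 with a power of two $\lambda\le1/2$ within a factor 2 of $\sqrt{L/k}$. Then $\psi(\lambda)\le\lambda^2$. The exponents of $\lambda$ and $\ell$ are of size $O(\ln n)$, so (F1) gives $\ln(N/M)\le O(L)$. This proves (3).

Now *mark* step $t$ with probability $\eta_1(x_{<t})$, independently of $x_t$ given the past. Given a past with bits $y$, the probability that the next steps produce $z$ and are all unmarked is $M(yz)/M(y)$. So $\eta_\ell(y)$ is the conditional probability of a mark among the next $\ell$ steps.

Cut the $n$ steps into consecutive blocks of length $\ell$. Let $J_\ell$ be the expected number of blocks containing a mark. The difference $J_\ell-J_{2\ell}$ is the expected number of $2\ell$-blocks with a mark in both halves. Conditioning on the past up to the middle of each such block and using Cauchy–Schwarz, we get
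$$J_\ell-J_{2\ell}\le\sqrt{J_\ell Q_\ell},\qquad\text{hence}\qquad\sqrt{J_\ell}-\sqrt{J_{2\ell}}\le\sqrt{Q_\ell}.$$
Since $J_n\le1$, summing a geometric series with (3) gives
$$J_\ell=O(\sqrt{Ln/\ell}). \tag{4}$$

The *age* of step $t$ is $t$ minus the last marked step before $t$, or $t$ if there is none. It is determined by the past. The steps with age in $[\ell,2\ell)$ form runs. Each run starts at a step of age $\ell$, has length at most $\ell$, and ends at the next marked step at the latest.

By Lemma 2, given the past at the start of a run, the expected sum of $d_t^2$ over the run is at most $C$. The expected sum of $d_t$ is therefore at most $\sqrt{C\ell}$. The marks preceding different runs are at least $\ell$ apart, so they lie in different blocks. Thus the expected number of runs is at most $1+J_\ell$. Summing over the powers of two $\ell\le n$ and using (4),
$$\Delta_n^{(1)}\le\sum_\ell\sqrt{C\ell}\,(1+J_\ell)=O(\sqrt{nL}\,\ln n).\qquad\square$$

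## 4 Lower Bounds

**Theorem 2.** *Let $U$ be any universal machine and $0<\gamma<1/2$. There are universal machines $V$ and $U'$ such that, in the environment $\mu=\xi_V$ and for all sufficiently large $n$,*

*i)* $\ \Delta_n^{(2)}\ge n^{1/2-\gamma}$ *for the predictor $\xi=\xi_U$,*

*ii)* $\ E_{n\Theta_\xi}-E_{n\Theta_\mu}\ge n^{1/2-\gamma}$ *for the predictor $\xi=\xi_{U'}$.*

*There is another pair of universal machines $V$ and $U'$ such that, with $\xi_V$-probability at least $1-\gamma$,*

*iii)* $\ \limsup_k|\xi_U(1|x_{<k})-\xi_V(1|x_{<k})|>0$,

*iv)* $\ \xi_V(0|x_{<k})\ge1-\gamma$ *and* $\xi_{U'}(1|x_{<k})\ge1-\gamma$ *hold together for infinitely many $k$.*

**Corollary 2.**

*v) For every universal $U$ there is a universal $V$ such that $\xi_V$ is not absolutely continuous with respect to $\xi_U$. In particular $\xi_V/\xi_U$ is unbounded.*

*vi) Let $Y_n$ be any of $H_n$, $\Delta_n^{(1)}$, $\Delta_n^{(2)}$ and $E_{n\Theta_\xi}-E_{n\Theta_\mu}$, with $\mu=\xi_V$ and $\xi=\xi_U$. Then*
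$$\sup_{U,V}\ \limsup_{n\to\infty}\frac{\ln(1+Y_n)}{\ln n}=\frac12 .$$

Statement (v) follows from (iii), because absolute continuity implies almost sure merging [1]. Statement (vi) combines the two theorems with (1), (2) and $\Delta_n^{(2)}\le\Delta_n^{(1)}$.

Relations (i) and (iii) show that no choice of reference machine avoids the problem. Relation (iv) says that two Solomonoff predictors may go on making opposite predictions, each with near certainty. The probability $1-\gamma$ cannot be replaced by 1, since the sequence $000\dots$ has positive probability and both predictors learn it.

The construction holds mass back on one side of a branching, an idea used in [4]. The new difficulty is to do this often. Every universal machine contains components that try to use the withheld mass. We defeat them by making them waste their own mass, as in the tree games of Gács [2].

**Configurations.** Fix $m=2^h\ge8$. A *configuration* is a tree of strings called *stations*, each with a generation and a weight $b$. The root $\epsilon$ has generation 0 and weight 1. We may declare one generation *terminal*, in which case the tree ends there.

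Every nonterminal station $y$ has six *exits*, which belong to the next generation. For each $a\in\{0,1\}$ these are

- the station $ya00$, of weight $b(y)/2m$, and
- the two *gates* $ya1$ and $ya01$.

A station is initially *closed*. To *open* it we do the following for each $a$. One of the two gates becomes a station of weight $(1-1/m)\,b(y)/2$. The other is *sealed* and remains a gate forever. Stations and gates are called *sites*. The weights of each generation sum to at most 1.

A configuration defines a semimeasure $B$ of mass 1. At stations, $B(y)=b(y)$. For nonterminal $y$ we set $B(y0)=b(y)/2$. At $y1$, $y00$ and $y10$, the value of $B$ is the total weight of those exits of $y$ that are stations and extend the string in question. Elsewhere $B=0$.

Thus $B(y1)=b(y)/2m$ if $y$ is closed, and $B(y1)=b(y)/2$ if it is open. The mirror image $B'$ is defined in the same way, except that $B'(y1)=b(y)/2$ and $B'(y0)$ is the total weight of the exit stations extending $y0$. Opening a station can only increase $B$ and $B'$.

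Let $R$ be a further semimeasure, which will be a multiple of $M_U$. Fix a rational $\alpha\in[\frac12,1)$ and put
$$\beta=\frac{1+\alpha}2,\qquad\delta=\frac{1-\alpha}{4m},\qquad M=B+R.$$
Let $\nu$ be the normalization of $M$. A station is *live* if $R(y)\le\delta b(y)$, and *dead* otherwise.

The *walk* starts at the root and draws bits from $\nu$, moving from each station to one of its exits. It stops on reaching a gate, a dead station or a terminal station. So it only *leaves* live stations. Strings with $M=0$ are never reached and are omitted from sums.

**Lemma 3.** *For any semimeasure $P$, put $X=P^\alpha(M-\beta B)^{1-\alpha}/M$. Then*
$$(1-\beta)(P/M)^\alpha\le X\le(P/M)^\alpha.$$
*If $y$ is a live nonterminal station and $X'$ is the value of $X$ at the exit taken by the walk, then*

*a)* $\mathbf E[X'\,|\,y]\le X(y)$ *if $y$ is open,*

*b)* $\mathbf E[X'\,|\,y]\le(4m)^3\bigl(P^+(y)/M(y)\bigr)^\alpha$ *in any case.*

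**Lemma 4.** *There is a rational $\kappa\in(0,1)$, depending only on $\alpha$, and an algorithm with the following property. Given $m$, $n\ge16$ and an enumerable $R$, it opens stations in the configuration with terminal generation $n$. If $R(\epsilon)\le\kappa\delta$, then in its final configuration the expected number of closed stations left by the walk is at least $c\,n^{\alpha/(1+\alpha)}$. Here $c>0$ depends only on $\alpha$ and $m$.*

These lemmas are proved in Appendices C and D.

*Proof of Theorem 2.* We may assume that $\gamma$ is rational. We first describe what the two constructions have in common.

**The machines.** Each construction uses a constant $\kappa$ that does not depend on $m$. Let $\theta$ be the power of two with $\kappa\delta/16<\theta\le\kappa\delta/8$. We will enumerate, uniformly in $m$, semimeasures $\tilde B$ and $\tilde B'$ of mass at most $1/2$. By (F2) there are universal machines with
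$$M_V=\tilde B+\theta M_U,\qquad M_{U'}=\tilde B'+\theta M_U .$$

To *plant* a configuration at a string $u$ with scale $\omega$ means to set
$$\tilde B(uv)=\omega B(v),\qquad\tilde B'(uv)=\omega B'(v),\qquad R(v)=\theta M_U(uv)/\omega .$$
Then $\xi_V(\cdot|u)=\nu$. At a live closed nonterminal station $y$ of weight $b$ we get
$$\xi_V(1|uy)\le\frac{b/2m+\delta b}{b/2}\le\frac2m,\qquad\text{and likewise}\qquad\xi_{U'}(0|uy)\le\frac2m. \tag{5}$$

By (F1), $M_U\ge c\,h^{-2}\tilde B'$ with $c$ independent of $m=2^h$. Since $y$ is live, $M_U(uy)\le\omega\delta b/\theta$. Hence
$$\xi_U(1|uy)\ge\frac{M_U(uy1)}{M_U(uy)}\ge\frac{c\,h^{-2}\,\omega b/2}{\omega\delta b/\theta}\ge\frac{c\,\kappa}{32h^2}\ge\frac4m \tag{6}$$
for all large $m$. We fix such an $m$ with $m\ge2/\gamma$. It remains to make the walk leave many closed stations.

**Proof of (i) and (ii).** Choose $\alpha$ with $\alpha/(1+\alpha)>1/2-\gamma$, and take $\kappa$ from Lemma 4. For $j\ge4$ and $r\ge1$, wait until $M_U(0^j1)>2^{-r}$ is seen. Then plant a configuration with terminal generation $2^j$ at $u=0^j10^r1$, with scale $\omega=2^{-r-2}$, and run the algorithm of Lemma 4 on it. On proper prefixes of these strings $u$, define $\tilde B$ and $\tilde B'$ by summation. The total mass is at most $\frac12\sum_jM_U(0^j1)\le\frac12$.

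For a given $j$, consider the least $r$ that is used. Then $M_U(0^j1)\le2^{-r+1}$, so $R(\epsilon)\le8\theta\le\kappa\delta$ and Lemma 4 applies. By (F1), $M_U(0^j1)\ge c/j^2$. Therefore $r=O(\ln j)$ and $\xi_V(u)\ge\omega\ge c'/j^2$. For large $j$, the whole configuration lies within the first $2^{j+2}$ bits.

Given $n$, choose $j$ with $2^{j+2}\le n<2^{j+3}$. The expected number of steps $k\le n$ at which (5) and (6) hold is at least
$$c''\,n^{\alpha/(1+\alpha)}/\ln^2n .$$
Each such step contributes at least $(2/m)^2$ to $\Delta_n^{(2)}$ for the predictor $\xi_U$. It contributes at least $1-4/m\ge\frac12$ to the excess errors of $\Theta_{\xi_{U'}}$. No step contributes a negative amount to either sum. This proves (i) and (ii).

**Proof of (iii) and (iv).** Take $\alpha=1/2$ and $\kappa=\gamma^2/32$. Plant one configuration without terminal generation at $u=\epsilon$, with scale $1/2$. Then $R(\epsilon)=2\theta\le\kappa\delta/4$, so the root is live. We use moving markers, as in cost function constructions [10, Section 5.3].

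At every stage, each generation is entirely open or entirely closed. Let $k_1<k_2<\dots$ be the closed generations, and put $k_0=0$. Initially only generation 0 is open. Let $Z_i$ be the set of gates and dead stations of generation in $(k_i,k_{i+1}]$ all of whose ancestor stations are live. These are the sites in that range at which the walk can stop. For $i\ge1$ choose computable rationals $\tau_i>0$ with
$$4\,(256m^3)^i\,(2\tau_i/\delta)^{1/2}\le\gamma\,2^{-i-1}.$$

At stage $s$, compute the sets $Z_i$ using $R_s$. If $R_s(Z_i)>\tau_i$ for some $1\le i\le s$, we *act* for the least such $i$ by opening generation $k_i$. In each pair of gates we seal the one with the larger value of $R_s$. New stations that fall into open generations are opened at once by the same rule.

After an action for $i$, the dead stations and sealed gates among the members of $Z_i$ have $R$-mass greater than $\tau_i/2$. The sets obtained from different actions for the same $i$ are mutually incomparable. Indeed, a later set lies in higher generations and has only live ancestors, while dead stations stay dead and sealed gates stay sealed. Since $R(\epsilon)$ is finite, we act only finitely often for each $i$.

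Hence every $k_i$ converges, and the configuration stabilizes up to any given generation. In the limit, $R(Z_i)\le\tau_i$ for all $i\ge1$.

On gates and dead stations, $M\le(1+1/\delta)R\le2R/\delta$. Apply Lemma 3 to
$$P(v)=M(\{z\in Z_i:\ z\text{ extends }v\}).$$
Then $X(\epsilon)\le M(Z_i)^{1/2}$, and $X\ge1/4$ on $Z_i$. In expectation, $X$ does not increase at an open station and is multiplied by at most $256m^3$ at a closed one. A walk ending in $Z_i$ leaves exactly $i$ closed stations. Therefore
$$\nu(Z_i)\le4\,(256m^3)^i\,\bigl(2R(Z_i)/\delta\bigr)^{1/2}\le\gamma\,2^{-i-1}.$$
For $i=0$ the last inequality uses $R(Z_0)\le\kappa\delta/4$.

Summing over $i$, the walk stops with probability at most $\gamma$. If it never stops, it leaves infinitely many closed stations. Now (5) and (6) give (iii) and (iv). $\square$

## 5 Conclusions

The invariance of the universal semimeasure does not carry over to Solomonoff's normalized measure, not even in the form of almost sure merging. What remains is a square root law. When one Solomonoff predictor generates the data, any other has relative entropy and expected excess errors at most $n^{1/2+o(1)}$. For the relative entropy and for deterministic prediction, no smaller exponent works for all pairs of machines.

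We have not determined the exact order between $n^{1/2-\gamma}$ and the bounds of Theorem 1. We have also not given a lower bound for the excess errors of the probabilistic system. The machines $V$ and $U'$ of Theorem 2 are built for the purpose, and we make no claim about any particular pair of standard machines.

## Appendix A: Proof of Lemma 1

**An operator.** For integrable $w\ge0$ on $(0,1]$, let $F(v)=\int_0^vw$. Let $\hat F$ be the least majorant of $F$ that is concave as a function of $v^{1-\lambda}$, and put $Sw=\hat F'$. This is a weighted isotonic regression. The standard formula for the slope of a least concave majorant [11] gives
$$Sw(v)=v^{-\lambda}\,\inf_{a<v}\ \sup_{b\ge v}\ \frac{\int_a^bw(t)\,dt}{\int_a^bt^{-\lambda}\,dt}.$$
Hence $v^\lambda Sw(v)$ is nonincreasing, and $w\le\tilde w$ implies $Sw\le S\tilde w$. Also $\int Sw=\int w$, since $\hat F$ and $F$ agree at the endpoints.

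Suppose that $w$ vanishes beyond $r$ and that $\ln w$ is integrable on $(0,r]$. We show that the same holds for $Sw$, and that
$$\frac1r\int_0^r\ln Sw\ \ge\ \frac1r\int_0^r\ln w-\psi(\lambda). \tag{7}$$
The set $\{\hat F>F\}$ is a union of disjoint intervals $(a,b)\subseteq(0,r)$. Outside this set, $Sw=w$ almost everywhere. On each interval, $Sw$ is a constant multiple of $v^{-\lambda}$ with the same integral as $w$.

The average of $\ln w$ on $(a,b)$ is at most the logarithm of the average of $w$. So it suffices to show that
$$\ln\mathbf Ee^{\lambda Y}-\lambda\mathbf EY\le\psi(\lambda),\qquad Y=\ln(b/v),\quad v\text{ uniform on }(a,b).$$
For a standard exponential variable the left side equals $\psi(\lambda)$, which settles the case $a=0$. If $a>0$, then $Y$ is distributed as a standard exponential variable reduced modulo $\ln(b/a)$. The remainder and the quotient are independent. The left side is nonnegative for every variable and is additive over independent summands. This proves (7).

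**The semimeasure.** Let $M_s$ be the enumeration of $M$, with $M_s(\epsilon)=1$ and with $M_0=0$ on nonempty strings. Below, $|y|$ is a multiple of $\ell$ and $|z|=\ell$. Put $\bar M_s(y)=\sum_zM_s(yz)$.

At stage $s$, divide $(\bar M_{s-1}(y),\bar M_s(y)]$ into consecutive intervals of lengths $M_s(yz)-M_{s-1}(yz)$, one for each $z$. Identify the interval of $z$ with $(M_{s-1}(yz),M_s(yz)]$ by a translation. Together these translations give measure preserving injections
$$\pi_{yz}:(0,M_s(yz)]\to(0,\bar M_s(y)]$$
whose images partition $(0,\bar M_s(y)]$. Later stages extend these maps without changing them.

At each stage define $w_\epsilon=1$ and
$$w_{yz}=(Sw_y)\circ\pi_{yz}\quad\text{on }(0,M_s(yz)],$$
with $w_{yz}=0$ elsewhere. Put $N_s(y)=\int w_y$, and define $N_s$ at intermediate lengths by summation. Since $S$ preserves integrals, $N_s$ is a semimeasure of mass 1.

Since $S$ is monotone, induction on $|y|$ shows that $w_y$ increases with $s$. Least concave majorants of computable continuous functions are computable. So, again by induction, the numbers $N_s(y)$ are uniformly computable. Hence $N=\lim_sN_s$ is enumerable, uniformly in $\lambda$ and $\ell$.

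**The estimate.** Fix $s$ so large that $M_s>0$ on all strings of length at most $k\ell$. For the moment write $M$ for $M_s$, and define $\mu$, $\eta_\ell$ and $g_\ell$ from $M_s$. Put
$$\Phi(y)=\frac1{M(y)}\int_0^{M(y)}\ln w_y .$$
Then $\Phi(\epsilon)=0$, and $\Phi\le\ln(N_s/M)$ by Jensen's inequality. We claim that
$$\sum_z\mu(z|y)\,\Phi(yz)\ \ge\ \Phi(y)+\lambda g_\ell(y)-\psi(\lambda). \tag{8}$$
Abbreviate $w'=Sw_y$, $r=M(y)$ and $\bar r=\bar M_s(y)$, so that $\eta_\ell(y)=1-\bar r/r$.

If $\ell=1$, the left side of (8) is the average of $\ln w'$ on $(0,\bar r]$. As $v^\lambda w'(v)$ is nonincreasing, this exceeds the average on $(0,r]$ by at least $\lambda\ln(r/\bar r)=\lambda g_1(y)$. Now apply (7).

For general $\ell$, we have $\mu(z|y)\ge M(yz)/r$, and the total surplus is $1-\bar r/r$. Since $w'$ is nonincreasing, every $\Phi(yz)$ is at least $\ln w'(\bar r)$. So the left side of (8) is at least
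$$\frac1r\int_0^{\bar r}\ln w'+\frac1r\int_{\bar r}^r\ln w'(\bar r)\,dv\ \ge\ \frac1r\int_0^r\ln w'+\frac\lambda r\int_{\bar r}^r\ln\frac v{\bar r}\,dv .$$
The last term equals $\lambda\bigl(-\ln(1-\eta_\ell)-\eta_\ell\bigr)\ge\lambda\eta_\ell^2/2$. Again (7) gives (8).

Sum (8) in expectation over the first $k$ blocks and let $s\to\infty$. Only finitely many strings are involved, so every term converges. $\square$

## Appendix B: Proof of Lemma 2

Let $M=M_V$ and $r=M_U/M_V$, and choose $c>0$ with $c\le r\le1/c$. For a string $u$, let $\bar r$ and $\sigma^2$ be the mean and variance of $r(ua)$ when the bit $a$ is drawn from $\xi_V(\cdot|u)$. Then
$$\xi_U(1|u)=\xi_V(1|u)\,r(u1)/\bar r,$$
so $d(u)\le\sigma/c$. Since $M_U$ is a semimeasure, $M^+(u)\,\bar r\le M(u)\,r(u)$.

The function $\phi(t)=t(2/c-t)$ is concave and increasing on $[0,1/c]$, with $\phi(0)=0$ and $\phi\le c^{-2}$. Hence
$$\sum_aM(ua)\,\phi(r(ua))=M^+(u)\bigl(\phi(\bar r)-\sigma^2\bigr)\le M(u)\,\phi(r(u))-M^+(u)\,\sigma^2 .$$
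Telescoping shows that $M^+(u)\sigma^2$, summed over all extensions $u$ of $y$, is at most $c^{-2}M(y)$. The differences $M(u)-M^+(u)$ sum to at most $M(y)$. Finally,
$$M(u)\,d(u)^2\le c^{-2}M^+(u)\,\sigma^2+M(u)-M^+(u).$$
So the lemma holds with $C=1+c^{-4}$. $\square$

## Appendix C: Proof of Lemma 3

The two bounds on $X$ follow from $(1-\beta)M\le M-\beta B\le M$.

On its way from $y$ to an exit, the walk draws at most three bits, at strings $u$ of the form $y$, $ya$ or $ya0$. At each of these strings,
$$B^+(u)\ge b(y)/2m,\qquad R(u)\le\delta b(y),\qquad M(u)\le2b(y).$$

*a)* If $y$ is open, then $B^+(u)=B(u)$. Moreover $R(u)\le2m\delta B(u)=\frac{1-\alpha}2B(u)$, which gives $\alpha M(u)\le\beta B(u)$. By Hölder's inequality,
$$\sum_a\nu(a|u)\,X(ua)\le P(u)^\alpha\,\frac{\bigl(M^+(u)-\beta B(u)\bigr)^{1-\alpha}}{M^+(u)}.$$
The function $t\mapsto(t-\beta B(u))^{1-\alpha}/t$ is increasing as long as $\alpha t\le\beta B(u)$. So we may replace $M^+(u)$ by $M(u)$, and the right side becomes $X(u)$. Applying this at each of the strings $u$ proves (a).

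*b)* For an exit $z$, the probability $\nu(z|y)$ equals $M(z)/M(y)$ times at most three factors $M(u)/M^+(u)$. Each factor is at most $4m$. Therefore, by Hölder's inequality,
$$\mathbf E[X'\,|\,y]\le(4m)^3\sum_z\frac{M(z)}{M(y)}\Bigl(\frac{P(z)}{M(z)}\Bigr)^\alpha\le(4m)^3\Bigl(\frac{P^+(y)}{M(y)}\Bigr)^\alpha.\qquad\square$$

## Appendix D: Proof of Lemma 4

The algorithm keeps its configuration as long as the walk leaves many closed stations. Otherwise it records where the walk goes, and opens the stations that have seen enough traffic. We show that this cannot go on for too long.

Put
$$C_0=\frac8{1-\alpha},\qquad\kappa=\frac1{2(8C_0)^3},\qquad c_1=\frac1{2(2C_0)^3},\qquad c_0=\min\Bigl\{c_1,\frac1{2(4m)^3}\Bigr\},$$
$$p=\frac1{\lceil n^{1/(1+\alpha)}\rceil},\qquad f=c_0np,\qquad T=\frac{(2m)^n}p .$$
Then $p\le1/4$, $np^{1+\alpha}\le1$ and $f\ge\frac12c_0\,n^{\alpha/(1+\alpha)}$. Every station has weight at least $(2m)^{-n}$, so $1/T\le p\,b(y)$.

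**The algorithm.** Start with all stations closed and with $P_0=0$. For $t=1,\dots,T$ perform the following round.

1. Wait for a new stage $s$ at which, with $R_s$ in place of $R$, the expected number $F_t$ of closed stations left by the walk is less than $f$. Write $M_t$ for the current $B+R_s$.
2. Let $W_t(v)$ be the probability that the string produced by this walk extends $v$. Update the *traffic* by $P_t=P_{t-1}+W_t/T$.
3. Open every closed station $y$ with $P_t^+(y)\ge p\,b(y)$. In each pair of gates, seal the one with the larger value of $P_t$.

Each $P_t$ is a semimeasure of mass at most 1. A newly created station has $P_t^+=0$. Hence a station that is closed during round $t$ satisfies
$$P_t^+(y)\le p\,b(y)+1/T\le2p\,b(y). \tag{9}$$

Suppose that the algorithm waits forever in step 1. The set of live stations eventually stabilizes, and the transition probabilities converge. So in the limit the walk leaves at least $f$ closed stations in expectation, as required.

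It remains to derive a contradiction from the assumption that $R(\epsilon)\le\kappa\delta$ and all $T$ rounds are completed. Write $P=P_T$. For the analysis only, open all remaining nonterminal stations, again sealing the gates with larger traffic. Let $B^*$ belong to this completed configuration, and put $M^*=B^*+R$. Then $M^*\ge M_t$ for all $t$. Sites now refer to the completed configuration.

**Step 1: traffic cannot concentrate.** We show that every prefix-free set $Z$ of sites satisfies
$$P(Z)\le C_0\,M^*(Z)^{1/3}. \tag{10}$$
Apply Lemma 3 to $P_t$ and to the walk of round $t$, stopped also on reaching $Z$. Initially $X\le1$. By (9), each closed station that is left adds at most $(4m)^3(2p)^\alpha$ to the expectation of $X$. So the final expectation is at most
$$1+(4m)^3(2p)^\alpha f\le2 .$$
It follows that
$$\sum_{z\in Z}W_t(z)\Bigl(\frac{P_t(z)}{M^*(z)}\Bigr)^\alpha\le\frac2{1-\beta}=\frac4{1-\alpha}.$$
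Average this over $t$, and use $\sum_t(P_t-P_{t-1})P_t^\alpha\ge P^{1+\alpha}/(1+\alpha)$. We obtain
$$\sum_{z\in Z}\frac{P(z)^{1+\alpha}}{M^*(z)^\alpha}\le C_0 .$$
Hölder's inequality now gives $P(Z)\le C_0\,M^*(Z)^{\alpha/(1+\alpha)}$. Since $\alpha/(1+\alpha)\ge1/3$ and $P(Z)\le1$, (10) follows.

**Step 2: little traffic stops early.** Let $Z$ consist of the minimal elements, in the prefix order, among the sealed gates and dead stations. Then $M^*(Z)\le2R(\epsilon)/\delta\le2\kappa$. By (10), $P(Z)\le1/8$.

Consider a walk, in any round, that stops without reaching a terminal station. Either it reaches $Z$, or it stops at a gate that later became a station and whose parent has no prefix in $Z$. In the second case, the other gate of the same pair was sealed and belongs to $Z$. By the sealing rule, the traffic stopped at the first gate is at most the traffic into the second.

Averaged over the rounds, the probability of stopping early is therefore at most $2P(Z)\le1/4$.

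**Step 3: much traffic leaves closed stations.** Fix a generation $k<n$. By Step 2, the values $P^+(y)$ of its stations sum to at least $3/4$. The stations with $P^+(y)<p\,b(y)$ contribute at most $p\le1/4$. So the set $Y_k$ of the remaining stations has $P(Y_k)\ge1/2$.

By (10), $M^*(Y_k)\ge2c_1$. Since $R(\epsilon)\le c_1$, the total weight of $Y_k$ is at least $c_1$. Each $y\in Y_k$ stayed closed until traffic at least $p\,b(y)$ had left it. Summing over $y$ and $k$ gives
$$\frac1T\sum_{t=1}^TF_t\ \ge\ n\,p\,c_1\ \ge\ f .$$
This contradicts $F_t<f$ for all $t$. $\square$
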